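\documentclass{amsart}

\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\title{Hyperbolic Groups Below the $q$-ary Gilbert--Varshamov Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

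\begin{abstract}
A non-commutative code, in the sense of Chapman, Dinur, and Lubotzky, is a
tuple in a group that still generates after any fraction less than $\delta$ of
its entries is erased. Best and Lubotzky showed that in many families of finite
groups such codes reach the $q$-ary Gilbert--Varshamov (GV) bound, where $q$ is
the least index of a proper subgroup. We prove that for every $q\geq5$ there is
a family of hyperbolic groups in which, for all small $\delta$, no codes reach
this bound, whether random or not. When $q$ is large, the bound fails for all
$\delta\leq1-2/q$. The proof rests on a lifting theorem for generic
presentations: once the relators are long enough, every tuple of a given size
has a single lift to the free group in which all of its generating subtuples
generate subgroups of finite index. In the other direction, for $\delta$ close
enough to $1-1/q$, the bound holds in all finitely generated groups with no
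proper subgroup of index less than $q$. For $q=2,3$ the question remains open
at higher rates.
\end{abstract}
\maketitle

\section{Introduction}

A linear code of length $n$ and dimension $k$ over a prime field $\bbF_p$ is
given by the $n$ columns of a generator matrix. Its rate is $k/n$. Its distance
is at least $\delta n$ exactly when the columns still span $\bbF_p^k$ after any
fewer than $\delta n$ of them are erased. The benchmark for such codes is
expressed through the $q$-ary entropy
\[
H_q(\delta)=\delta\log_q(q-1)-\delta\log_q\delta-(1-\delta)\log_q(1-\delta),
\qquad H_\infty(\delta)=\delta .
\]

\begin{theorem}[Gilbert--Varshamov bound]
\label{thm:GV}
\cite{Gil,Var}. If $0<\delta<1-1/p$ and $\rho<1-H_p(\delta)$, then for all large
$n$ there is a linear code in $\bbF_p^n$ of rate at least $\rho$ and distance at
least $\delta n$.
\end{theorem}

The description by erasures makes sense in any group. A tuple of $n$ elements
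of a group $G$ is \emph{$\delta$-robust} if each of its subtuples with more than
$(1-\delta)n$ entries generates $G$. Robustness passes to quotients, and robust
tuples in the free group $F_k$ are called \emph{universal codes}. Let $\rk(G)$
be the least size of a generating set of $G$. Chapman, Dinur, and Lubotzky
proved that good codes exist in all groups.

\begin{theorem}
\label{thm:CDL}
\cite[Theorem~1.1]{CDL}. There are constants $\gamma_0>0$ and $C_0$ such that
each nontrivial finitely generated group $G$ has a $\gamma_0$-robust tuple with
at most $C_0\rk(G)$ entries.
\end{theorem}

They asked whether universal codes reach the GV bound, or whether
non-commutativity brings an obstruction that the classical theory lacks. Best
and Lubotzky \cite{BL} then set out to find how much of Theorem~\ref{thm:GV}
survives in general groups. In their results the role of the alphabet size is
played by $q(G)$, the least index of a proper subgroup of $G$. For a family
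$\cG=(G_i)$ with $\rk(G_i)\to\infty$, put $q_{\cG}:=\liminf_i q(G_i)$. They
showed that uniformly random tuples attain every rate below
$1-H_{q_\cG}(\delta)$ when the $G_i$ are finite, $q_\cG<\infty$, and
$\log\log|G_i|=o(\rk(G_i))$ \cite[Corollary~5.3]{BL}. They also gave families in
which natural random tuples fail \cite[Theorem~1.7 and Example~5.6]{BL}. These
failures concern particular ways of sampling. They leave open whether codes of
rate $1-H_{q_\cG}(\delta)$ always \emph{exist}.

\begin{definition}[Optimal rate]
Let $n(G,\delta)$ be the least size of a $\delta$-robust tuple in $G$, or
$\infty$ if there is none. For a family $\cG=(G_i)$ with $\rk(G_i)\to\infty$,
put
\[
R^*_{\cG}(\delta):=\limsup_{i\to\infty}\frac{\rk(G_i)}{n(G_i,\delta)} .
\]
For $0<\delta<1-1/q_\cG$, we say that the \emph{GV bound holds for $\cG$ at
$\delta$} if $R^*_\cG(\delta)\geq1-H_{q_\cG}(\delta)$.
\end{definition}

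The probabilistic rate $R_\cG(\delta)$ of \cite{BL} is at most
$R^*_\cG(\delta)$ for every choice of sampling measures. We show that the GV
bound is false in general, even in this weak sense, and that it is always true
at sufficiently low rates when $q_\cG$ is finite.

\subsection{Groups below the GV bound}
Write $\cF=(F_k)_{k\geq2}$ for the family of free groups.

\begin{theorem}
\label{thm:main}
Let $q\in\{5,6,7,\ldots\}\cup\{\infty\}$. There is a family $\cG=(G_k)$ of
hyperbolic groups, with $\rk(G_k)=k$ and $q_\cG=q$, such that for every
$0<\delta<1$,
\begin{equation}
\label{eq:main}
R^*_\cG(\delta)\leq\max\left\{1-H_2(\delta/2),\ \frac{1-\delta}{2}\right\}
\qquad\text{and}\qquad
R^*_\cG(\delta)\leq\frac{(1-\delta)^2}{\delta}.
\end{equation}
Moreover, $R^*_\cG(\delta)=R^*_\cF(\delta)$ for all $\delta$ below an absolute
positive constant.
\end{theorem}

At high rates these groups obey the \emph{binary} Hamming bound, although they
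have no subgroup of index $2$. By the last assertion, forbidding subgroups of
small index does not improve the worst-case rate at all when $\delta$ is small.

\begin{corollary}[Failure of the GV bound]
\label{cor:failure}
For the family of Theorem~\ref{thm:main}, we have
$R^*_\cG(\delta)<1-H_q(\delta)$ in each of the following cases:
\begin{enumerate}
\item $5\leq q\leq\infty$ and $0<\delta\leq\delta_*$, where $\delta_*>0$ is an
absolute constant;
\item $q=\infty$ and $0<\delta<1$;
\item $q$ is finite and sufficiently large, and $0<\delta\leq1-2/q$.
\end{enumerate}
\end{corollary}

\subsection{Lifting codes to the free group}
Our groups have no homomorphism onto $\bbF_2^k$ that could explain a binary
bound. Instead we build a binary code separately for each tuple, by lifting the
tuple to $F_k$.

\begin{definition}
An epimorphism $\pi\colon F_k\to G$ has the \emph{$n$-lifting property} if for
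all $g_1,\ldots,g_n\in G$ there are $w_i\in\pi^{-1}(g_i)$ such that,
simultaneously for all $I\subseteq[n]$,
\[
\langle g_i:i\in I\rangle=G
\quad\Longrightarrow\quad
\langle w_i:i\in I\rangle\text{ has finite index in }F_k .
\]
A presentation has this property if its defining epimorphism does.
\end{definition}

\begin{theorem}[Simultaneous lifting]
\label{thm:lifting}
Fix $k\geq2$ and $n\geq1$.
\begin{enumerate}
\item Fix $m\geq1$, and let $r_1,\ldots,r_m\in F_k$ be independent uniformly
random cyclically reduced words of length $L$. With probability tending to $1$
as $L\to\infty$, the presentation
$\langle x_1,\ldots,x_k\mid r_1,\ldots,r_m\rangle$ has the $n$-lifting property.
\item For every $Q$ there is a finite $C'(1/6)$ presentation on $k$ generators
that has the $n$-lifting property and defines a group $G$ with $q(G)>Q$.
\end{enumerate}
\end{theorem}

For one set $I$ at a time, such lifts are provided by the method of Arzhantseva
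and Ol'shanskii \cite{AO,Arz}; see also Kapovich and Schupp \cite{KS}. The lift
obtained there depends on $I$, which is of no use for codes. Kharlampovich and
Sklinos \cite{KhS} lift the solutions of a fixed system of equations from a
random group to the free group. This does not suffice either, because the words
that witness generation have unbounded length. Our basic move is that of
\cite{AO}, which replaces a piece of a relator by the rest of that relator. The
new point is that this move can be made at all occurrences of the piece at once
without spoiling the subtuples that have already been lifted correctly
(Lemma~\ref{lem:persist}).

\subsection{Codes of low rate}
For finite $q$, Corollary~\ref{cor:failure} cannot be extended to the whole
interval $0<\delta<1-1/q$.

\begin{theorem}
\label{thm:low}
For every integer $q\geq2$ there is $\delta_q<1-1/q$ such that, for
$\delta_q\leq\delta<1-1/q$, every nontrivial finitely generated group $G$ with
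$q(G)\geq q$ satisfies
\[
n(G,\delta)\leq\left\lceil\frac{\rk(G)+2}{1-H_q(\delta)}\right\rceil .
\]
\end{theorem}

The proof gives a value of $\delta_q$ that is extremely close to $1-1/q$.
Table~\ref{tab:summary} collects the results. The value $q(G)=4$ does not occur,
since $\Sym(4)$ is solvable. We do not decide what happens at higher rates for
$q=2$ or $q=3$, so the question of \cite{CDL} for free groups remains open at
those rates.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
$q=q_\cG$ & Distance & The GV bound\\
\midrule
$2\leq q<\infty$ & $\delta_q\leq\delta<1-1/q$ & holds for every family\\
$5\leq q<\infty$ & $0<\delta\leq\delta_*$ & fails for some family\\
large and finite & $0<\delta\leq1-2/q$ & fails for some family\\
$\infty$ & $0<\delta<1$ & fails for some family\\
\bottomrule
\end{tabular}
\medskip
\caption{The GV bound for families of finitely generated groups.}
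\label{tab:summary}
\end{table}

Section~\ref{sec:prelim} recalls Stallings graphs and records two properties of
random relators. Theorem~\ref{thm:lifting} is proved in
Section~\ref{sec:lifting}, and Theorem~\ref{thm:main} and
Corollary~\ref{cor:failure} are deduced in Section~\ref{sec:upper}.
Section~\ref{sec:low}, which is independent of the preceding ones, proves
Theorem~\ref{thm:low}. We end with two examples.

\section{Preliminaries}
\label{sec:prelim}

In this section and the next, $k\geq2$ and $F=F_k$ has basis
$X=\{x_1,\ldots,x_k\}$. Elements of free groups are identified with reduced
words.

We use the following facts from \cite{Sta}. Consider a finite connected graph
with a base vertex, whose oriented edges are labelled by letters, opposite edges
carrying inverse letters. The labels of the closed paths at the base vertex
represent a subgroup $H$ of the free group. A \emph{fold} identifies two oriented
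edges with the same label and initial vertex, and does not change $H$. The graph
is \emph{folded} if no fold is possible. Folding repeatedly, and then repeatedly
deleting leaves other than the base vertex, gives the \emph{Stallings graph}
$\Gamma(H)$. It depends only on $H$, and reading labels identifies its
fundamental group with $H$. A finitely generated subgroup $H\leq F$ has finite
index if and only if all vertices of $\Gamma(H)$ have degree $2k$. If the index
is $s$, then Schreier's formula gives
\begin{equation}
\label{eq:schreier}
\rk(H)=s(k-1)+1 .
\end{equation}

We will also meet subgroups $H$ of $F*\langle t\rangle$. We say that $\Gamma(H)$
\emph{contains a cover} if it has a nonempty $2k$-regular subgraph with all
labels in $X^{\pm1}$. In that case $H$ contains a conjugate of a finite-index
subgroup of $F$.

\begin{lemma}[Greendlinger]
\label{lem:green}
\cite[Chapter~V, Theorem~4.4]{LS}. Suppose that a set of cyclically reduced
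relators satisfies $C'(\lambda)$ with $\lambda\leq1/6$. Then every nonempty
reduced word in its normal closure has a subword of length greater than
$(1-3\lambda)|r|$ in common with a cyclic permutation of $r^{\pm1}$, for some
relator $r$.
\end{lemma}

Let $r_1,\ldots,r_m$ be cyclically reduced words of length $L$, and let $\Theta$
be the disjoint union of $m$ cycles labelled by these words. Put
\[
P:=\lceil(\ln L)^2\rceil,\qquad S:=\lceil\sqrt L\rceil,\qquad
\ell:=\lceil\sqrt{\ln L}\rceil .
\]
We need two conditions on the relators.
\begin{itemize}
\item[(C1)] Every reduced word of length $P$ labels at most one path in $\Theta$.
\item[(C2)] The label of every reduced path of length $2S$ in $\Theta$ contains
every reduced word of length $\ell$.
\end{itemize}
Condition (C1) implies $C'(P/L)$.

\begin{lemma}[Generic relators]
\label{lem:generic}
Fix $m$, and let $u_1,\ldots,u_m$ be independent uniformly random reduced words
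of length $L-3$. With probability tending to $1$ as $L\to\infty$, conditions
\textup{(C1)} and \textup{(C2)} hold for every choice of cyclically reduced words
$r_i$ of length $L$ that begin with $u_i$.
\end{lemma}

\begin{proof}
Expose the letters of the $u_i$ one at a time. Suppose that two distinct reduced
paths of length $P$ in $\Theta$ have the same label. Then they have corresponding
subpaths of length $P':=\lfloor(P-6)/3\rfloor$ that avoid the last three letters
of every $r_i$. These subpaths are distinct and give $P'$ equations, each
relating the letters at two different positions of the $u_i$. Each position
occurs in at most two equations, so at least $P'/2$ letters are determined by
earlier ones. This has probability at most $3^{-P'/2}$, and there are $O(L^2)$
choices of the subpaths. This proves (C1).

A reduced path of length $2S$ contains $S-2$ consecutive letters of some
$u_i^{\pm1}$. Divide such an interval of $u_i$ into blocks of $\ell+1$ letters.
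Given the earlier letters, a block ends with a prescribed reduced word of length
$\ell$ with probability at least $(2k)^{-\ell-1}=L^{-o(1)}$. Hence the interval
misses this word with probability at most $\exp(-L^{1/2-o(1)})$. There are
$L^{1+o(1)}$ choices of the interval and the word, which proves (C2).
\end{proof}

\section{Simultaneous Lifting}
\label{sec:lifting}

Theorem~\ref{thm:lifting} follows from a deterministic statement.

\begin{proposition}
\label{prop:lifting}
If $L$ is sufficiently large in terms of $k$ and $n$, then every presentation
satisfying \textup{(C1)} and \textup{(C2)} has the $n$-lifting property.
\end{proposition}

Fix such a presentation and let $G=F/N$ be the group it defines. Since
$\ln P=o(\ell)$, we may assume that $S\geq4P$, that $L\geq6P$, and that
\begin{equation}
\label{eq:numerics}
\left\lfloor\frac{L}{2S+1}\right\rfloor>2^n(6n+1)+2,
\qquad
6nP\left(1-(2k)^{-6n-1}\right)^{\lfloor(\ell-1)/(6n+1)\rfloor}<1 .
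\end{equation}

\begin{definition}[Markers and rerouting]
A \emph{marker} is the label $\sigma$ of a reduced path of length $2S$ in
$\Theta$. By (C1) this path is unique. Two markers are \emph{disjoint} if their
paths share no vertex. For a reduced word $w$, let $w^\sigma$ be obtained by
inserting a new letter $t_\sigma$ at the midpoint of each occurrence of $\sigma$
in $w$, and $t_\sigma^{-1}$ at the midpoint of each occurrence of $\sigma^{-1}$.
We call these positions the \emph{marked points} of $w$.

Let $r_\sigma\in N$ be the label of the cycle of $\Theta$ that carries $\sigma$,
read from the midpoint of $\sigma$ in the direction of $\sigma$. For $w\in F$,
let $T_\sigma(w)\in F$ be the image of $w^\sigma$ under the retraction
$F*\langle t_\sigma\rangle\to F$ that sends $t_\sigma$ to $r_\sigma^{-1}$.
\end{definition}

Thus $T_\sigma$ sends each occurrence of $\sigma^{\pm1}$ the other way around its
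relator, and $T_\sigma(w)\equiv w\pmod N$. The map $T_\sigma$ is not a
homomorphism of $F$. We first show that, for most $\sigma$, it is a homomorphism
on a given subgroup of infinite index.

Call a vertex of a Stallings graph \emph{special} if it is the base vertex or has
degree at least $3$. An \emph{arc} is a reduced path of positive length whose
endpoints are special and whose interior vertices are not.

\begin{lemma}
\label{lem:avoid}
Let $H\leq F*\langle t\rangle$ have rank at most $n$, and suppose that
$\Gamma=\Gamma(H)$ contains no cover. Let $\Sigma$ be a set of pairwise disjoint
markers. For all but at most $6n$ markers $\sigma\in\Sigma$, no path in $\Gamma$
labelled $\sigma$ meets a special vertex.
\end{lemma}

\begin{proof}
Let $d_0$ be the degree of the base vertex. Since
$\sum_v(\deg v-2)\leq2n-2$, and $\deg v\leq3(\deg v-2)$ when $\deg v\geq3$, the
number of oriented edges leaving special vertices is at most
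$d_0+3(2n-d_0)\leq6n$. In particular there are at most $6n$ oriented arcs.

Call a vertex \emph{full} if all $2k$ letters of $X^{\pm1}$ label edges leaving
it. Full vertices are special. We claim that every nonempty reduced $X$-labelled
path has a reduced $X$-labelled continuation, possibly empty, that ends at a
vertex which is not full. Suppose otherwise. Let $E$ consist of the last edge of
the path and all oriented edges of its continuations, and let $V$ be the set of
their terminal vertices. All vertices of $V$ are full. If exactly one edge of $E$
enters $v\in V$, then at least $2k-1>1$ edges of $E$ leave $v$. If two or more
enter, then $2k$ leave. In total, at least as many edges of $E$ enter vertices of
$V$ as leave them. Hence exactly $2k$ enter and $2k$ leave at each $v\in V$, and
$E$ forms a cover. This proves the claim.

A shortest such continuation consists of distinct oriented edges leaving special
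vertices, so it has length at most $6n$. One more letter makes the word
unreadable from its starting vertex. Consequently, a uniformly random reduced
word of length $\ell$ over $X$ can be read from a given vertex with probability
at most $(1-(2k)^{-6n-1})^{\lfloor(\ell-1)/(6n+1)\rfloor}$. By
\eqref{eq:numerics}, for any set of at most $6nP$ vertices, some reduced word of
length $\ell$ can be read from none of them.

For each oriented arc of length at least $P$, consider its first $P$ letters. By
(C1), they occur in $\sigma^{\pm1}$ for at most one $\sigma\in\Sigma$. Discard
these at most $6n$ markers. Suppose that a remaining marker $\sigma$ labels a
path that meets a special vertex, and cut the path at its visits to special
vertices. Each piece, read from a special endpoint, is the beginning of an arc,
and so has length less than $P$. The path therefore visits at most $6nP$
vertices. By (C2), every reduced word of length $\ell$ can be read from one of
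them, which is a contradiction.
\end{proof}

If no path labelled $\sigma$ meets a special vertex of $\Gamma(H)$, we call
$\sigma$ \emph{generic for $H$}. Each path labelled $\sigma$ then lies inside an
arc. Replace the midpoint of each such path by an edge labelled by the new letter
$t_\sigma$, oriented along the path. This does not change the fundamental group.
A reduced closed path at the base vertex is a concatenation of whole arcs, so its
label $w$ becomes $w^\sigma$. Hence
\begin{equation}
\label{eq:hom}
w\mapsto w^\sigma\text{ is a homomorphism on $H$ whenever $\sigma$ is generic
for $H$.}
\end{equation}

No marker is generic for a finite-index subgroup of $F$. Nevertheless, most
markers preserve the property of generating such a subgroup.

\begin{lemma}[Finite index persists]
\label{lem:persist}
Let $(w_i)_{i\in J}$, with $|J|\leq n$, generate a subgroup of finite index in
$F$. Let $\Sigma$ be a set of pairwise disjoint markers. For all but at most
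$6n+1$ markers $\sigma\in\Sigma$, the subgroup
$\langle T_\sigma(w_i):i\in J\rangle$ has finite index in $F$.
\end{lemma}

\begin{proof}
For $\sigma\in\Sigma$ put $H_\sigma:=\langle w_i^\sigma:i\in J\rangle$ and
$\Gamma_\sigma:=\Gamma(H_\sigma)$. Let $e(\sigma)$ be the number of $X$-labelled
edges of $\Gamma_\sigma$. Call $\sigma$ \emph{bad} if $\Gamma_\sigma$ contains no
cover. If $\sigma$ is not bad, then $H_\sigma$ contains a conjugate of a
finite-index subgroup of $F$, and so does its image
$\langle T_\sigma(w_i):i\in J\rangle$ under the retraction. It remains to count
the bad markers.

Assume that there is one, and choose a bad $\sigma$ with $e(\sigma)$ minimal. By
Lemma~\ref{lem:avoid}, it suffices to show that a marker
$\tau\in\Sigma\setminus\{\sigma\}$ which is generic for $H_\sigma$ is not bad.

An occurrence of $\tau^{\pm1}$ cannot contain the midpoint of an occurrence of
$\sigma^{\pm1}$. Otherwise the two would share $S\geq P$ letters, contrary to
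(C1) and disjointness. Thus $w_i$ and $w_i^\sigma$ have the same occurrences of
$\tau^{\pm1}$, and deleting the letters $t_\sigma^{\pm1}$ from
$(w_i^\sigma)^\tau$ gives $w_i^\tau$.

We form two graphs from $\Gamma_\sigma$. Let $\Delta$ be obtained by contracting
all $t_\sigma$-edges. Let $\Delta'$ be obtained by first inserting
$t_\tau$-edges, as in the proof of \eqref{eq:hom}, and then contracting all
$t_\sigma$-edges. Contracting edges is surjective on fundamental groups. Hence
$\Delta$ represents $\langle w_i:i\in J\rangle$ and $\Delta'$ represents
$H_\tau$. Both graphs have $e(\sigma)$ edges labelled by $X$. Note that the
midpoint of a path labelled $\tau$ in $\Gamma_\sigma$ has degree $2$ and meets no
$t_\sigma$-edge.

Suppose that $\Delta$ is not folded. Then two distinct oriented $X$-edges of
$\Gamma_\sigma$ have the same label, and their initial vertices are joined by a
nonempty path of $t_\sigma$-edges. No $t_\tau$-edge is inserted at a vertex of
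this path, so the same two edges can be folded in $\Delta'$. Therefore
$e(\tau)<e(\sigma)$, and $\tau$ is not bad by the choice of $\sigma$.

Suppose that $\Delta$ is folded. It represents a subgroup of finite index, so all
its vertices have degree $2k\geq4$. The midpoint of a path labelled $\tau$ in
$\Gamma_\sigma$ would have degree $2$ in $\Delta$, so there is no such path. Hence
$\tau^{\pm1}$ occurs in no $w_i$, and $H_\tau=\langle w_i:i\in J\rangle$. Again
$\tau$ is not bad.
\end{proof}

Rerouting can make words longer, so we measure progress differently. A
\emph{segment} is the label of a nonempty reduced path in $\Theta$, which may wind
around its cycle several times. Every letter is a segment by (C2). The
\emph{cost} of a segment is $3$ if its length exceeds $L-5P$, and $2$ otherwise.
For a reduced word $w$, let $\Phi(w)$ be the least total cost of a decomposition
of $w$ as a concatenation of segments.

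\begin{lemma}[Progress]
\label{lem:progress}
We have $\Phi(T_\sigma(w))\leq\Phi(w)$ for every $w\in F$ and every marker
$\sigma$. If $w$ contains a segment of length at least $L-3P$, then there are a
cycle of $\Theta$ and at most two vertices on it such that the inequality is
strict for every marker on this cycle that avoids these vertices.
\end{lemma}

\begin{proof}
Fix a decomposition of $w$ of least cost, and call its terms \emph{factors}. We
claim that any segment of length at least $2P$ occurring in $w$ lies in a single
factor, apart from fewer than $P$ letters at each end. We may assume that the
occurrence is maximal. By (C1), the union of two segments that overlap in at least
$P$ letters is a segment. So a factor not contained in our occurrence overlaps it
in fewer than $P$ letters. At most one factor is contained in it, since merging
two consecutive ones would lower the cost. The claim follows.

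In particular, each marked point of $w$ lies in a factor $u$, together with at
least $S-P$ letters of the marker on either side. By (C1), the path of $u$ in
$\Theta$ passes through the midpoint of $\sigma$ at that moment. If $u$ has
$j\geq1$ marked points, it follows that
\[
|u|\geq(j-1)L+2(S-P).
\]
Rerouting inserts into the path of $u$ exactly $j$ full turns in the opposite
direction. The reduced label $u'$ of the new path is empty or a segment, and
$|u'|=\bigl||u|-jL\bigr|$. Thus either $|u'|<|u|$ or
$|u'|\leq L-2(S-P)\leq L-5P$. In both cases $u'$ costs no more than $u$. Put
$u'=u$ for factors without marked points. Then $T_\sigma(w)$ is the product of
the words $u'$. Freely reducing this product replaces each $u'$ by a subword,
which does not increase its cost. This proves the inequality.

If $w$ contains a segment of length at least $L-3P$, the claim provides a factor
$u$ of cost $3$. Take the cycle that carries its path, and the endpoints of this
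path. Let $\sigma$ be a marker on this cycle avoiding both endpoints. Each passage
of $u$ through the midpoint of $\sigma$ is then part of a complete occurrence of
$\sigma^{\pm1}$, and so is marked. After rerouting, the signed number of passages
is zero, so the reduced path misses $\sigma$. Hence $|u'|\leq L-2S\leq L-5P$, and
the cost drops.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lifting}]
Fix $g_1,\ldots,g_n\in G$. For a lift $\mathbf w=(w_1,\ldots,w_n)$, let
$\cI(\mathbf w)$ be the collection of sets $J\subseteq[n]$ for which
$\langle w_i:i\in J\rangle$ has finite index in $F$. Let $\cI$ be maximal under
inclusion among these collections. Suppose, for a contradiction, that
$\langle g_i:i\in I\rangle=G$ for some $I\notin\cI$.

For each $x\in X$, fix a word $v_x$ in the variables indexed by $I$ whose value at
$(g_i)$ is $xN$. Among the lifts with $\cI(\mathbf w)=\cI$, choose one that
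minimizes
\[
\Psi(\mathbf w):=\sum_{x\in X}\Phi(v_x(\mathbf w)).
\]
The subgroup $H=\langle w_i:i\in I\rangle$ has infinite index. So $\Gamma(H)$
contains no cover, and $v_y(\mathbf w)\neq y$ for some $y\in X$. Apply
Lemma~\ref{lem:green} to $v_y(\mathbf w)y^{-1}\in N\setminus\{1\}$. It shows that
$v_y(\mathbf w)$ contains a segment of length at least $L-3P$.

On the cycle that Lemma~\ref{lem:progress} assigns to this word, choose
$\lfloor L/(2S+1)\rfloor$ pairwise disjoint markers. We discard:
\begin{itemize}
\item the at most $2$ markers that do not strictly decrease
$\Phi(v_y(\mathbf w))$;
\item the at most $6n$ markers that are not generic for $H$;
\item for each $J\in\cI$, the at most $6n+1$ exceptions of
Lemma~\ref{lem:persist}.
\end{itemize}
Since $|\cI|<2^n$, some marker $\sigma$ remains by \eqref{eq:numerics}.

The tuple $\mathbf w'=(T_\sigma(w_1),\ldots,T_\sigma(w_n))$ is again a lift. It
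satisfies $\cI(\mathbf w')\supseteq\cI$, and hence $\cI(\mathbf w')=\cI$. By
\eqref{eq:hom}, we have $v_x(\mathbf w')=T_\sigma(v_x(\mathbf w))$ for all $x$.
Lemma~\ref{lem:progress} now gives $\Psi(\mathbf w')<\Psi(\mathbf w)$, which is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifting}]
Let $u$ be a nonempty reduced word and let $y,y'\in X^{\pm1}$. There are letters
$a,b$ for which both $uayb$ and $uay'b$ are cyclically reduced, because each of
$a$ and $b$ has to avoid at most three letters.

In particular, a reduced word of length $L-3$ has between $1$ and $(2k)^3$
cyclically reduced extensions of length $L$. The distribution of the prefix of
length $L-3$ of a random relator is therefore at most $(2k)^3$ times the uniform
one. Part (1) follows from Lemma~\ref{lem:generic} and
Proposition~\ref{prop:lifting}.

For (2), we may assume that $Q\geq2$ is an integer. List the proper normal
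subgroups $N_1,\ldots,N_m$ of $F$ of index at most $Q!$. Take $L$ large and odd,
and take $u_1,\ldots,u_m$ satisfying the conclusion of Lemma~\ref{lem:generic}. We
extend each $u_i$ to a cyclically reduced word $r_i\notin N_i$ of length $L$. If
two letters $y,y'$ differ modulo $N_i$, one of $u_iayb$ and $u_iay'b$ will do.
Otherwise $N_i$ is the subgroup of words of even length, and any extension will
do. The resulting presentation satisfies $C'(1/6)$ and has the $n$-lifting
property. A proper subgroup of $G$ of index at most $Q$ would have a normal core
whose preimage is some $N_i$. This is impossible, since $r_i\notin N_i$.
\end{proof}

\section{Upper Bounds on the Rate}
\label{sec:upper}

The last assertion of Theorem~\ref{thm:main} requires universal codes of rate
greater than $1/2$. We obtain them by combining Theorem~\ref{thm:CDL} with random
subsets as in Koml\'os and Greenberg \cite{KG} and \cite[Section~3.2]{CDL}.

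\begin{lemma}
\label{lem:high}
As $\delta\to0$, we have $R^*_\cF(\delta)\geq1-O(\delta\log(1/\delta))$.
\end{lemma}

\begin{proof}
Put $d=\lceil2\delta k\rceil$. Let $2^j\leq d$, and form a random subset of $[k]$
by including each point independently with probability $2^{-j-2}$. It meets a
given set $E$ with $2^j\leq|E|<2^{j+1}$ in exactly one point with probability at
least $1/8$. There are at most $(ek/2^j)^{2^{j+1}}$ such sets $E$. A union bound
for each $j$ gives $m=O(d\log(ek/d))$ sets $B_1,\ldots,B_m$ such that each nonempty
$E\subseteq[k]$ with $|E|\leq d$ meets some $B_i$ in exactly one point. By
repeating sets, we may assume that $m\geq d/\gamma_0$.

Let $b_i$ be the product of the letters $x_j$ with $j\in B_i$, in increasing
order. Substitute $b_1,\ldots,b_m$ into the tuple that Theorem~\ref{thm:CDL}
provides for $F_m$, and append $x_1,\ldots,x_k$. The result has $n\leq k+C_0m$
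entries, and $n\leq2k$ when $\delta$ is small and $k$ is large. Erase fewer than
$\delta n\leq d$ entries, and let $H$ be generated by the rest. The tuple for $F_m$
has at least $m\geq d/\gamma_0$ entries, so all $b_i$ lie in $H$. The set
$E=\{j:x_j\notin H\}$ has size at most $d$ and meets no $B_i$ in exactly one
point. Hence $E$ is empty, and $H=F_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $q=\infty$. For $k\geq2$, let $G_k$ be given by
Theorem~\ref{thm:lifting}(2) with $n=k^2$ and $Q=k$. These groups are hyperbolic,
as they have finite $C'(1/6)$ presentations, and $q(G_k)>k$. The lifting property
also applies to shorter tuples, which can be padded with identity elements. By
\eqref{eq:schreier}, it follows that $\rk(G_k)=k$.

Consider a $\delta$-robust tuple of size $n$ in $G_k$. Tuples with $n>k^2$ have
rate tending to zero, so assume that $n\leq k^2$. Put
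$h=\lfloor(1-\delta)n\rfloor+1$. The tuple has a lift $A$ in which any $h$ entries
generate a subgroup of finite index in $F_k$.

If $h\leq2k-2$, then all these indices equal $1$ by \eqref{eq:schreier}, so $A$ is
$\delta$-robust in $F_k$. Otherwise $(1-\delta)n\geq2k-2$. Since $G_k$ is a
quotient of $F_k$, we obtain
\begin{equation}
\label{eq:sandwich}
R^*_\cF(\delta)\leq R^*_\cG(\delta)
\leq\max\left\{R^*_\cF(\delta),\frac{1-\delta}2\right\}.
\end{equation}
A $\delta$-robust tuple in $F_k$ projects to one in $\bbF_2^k$, that is, to a
binary linear code of normalized distance at least $\delta$. The Hamming bound
gives $R^*_\cF(\delta)\leq1-H_2(\delta/2)$. This proves the first inequality in
\eqref{eq:main}. For small $\delta$, Lemma~\ref{lem:high} and \eqref{eq:sandwich}
give $R^*_\cG(\delta)=R^*_\cF(\delta)$.

For the second inequality, let $s$ be the largest integer less than
$1/(1-\delta)$, so that $s\geq\delta/(1-\delta)$. A uniformly random homomorphism
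$F_k\to\bbZ/s\bbZ$ kills any given element with probability at least $1/s$. It
fails to be onto with probability at most $s2^{-k}$. Hence some subgroup of index
$s$ contains at least $(1/s-s2^{-k})n$ entries of $A$. For large $k$ this exceeds
$(1-\delta)n$, so the subgroup contains $h$ entries. They generate a subgroup whose
index is finite and at least $s$. By \eqref{eq:schreier},
\[
(1-\delta)n\geq h-1\geq s(k-1).
\]
Therefore $R^*_\cG(\delta)\leq(1-\delta)/s\leq(1-\delta)^2/\delta$.

For finite $q\geq5$, use the groups $G_k\times\Alt(q)$ with $k\geq q$, which are
again hyperbolic. A subgroup of index less than $q$ contains both factors, and
$\Alt(q)$ has a subgroup of index $q$. So the least index of a proper subgroup is
$q$. The group $\Alt(q)$ is simple, is generated by two elements, and is not a
quotient of $G_k$. By Goursat's lemma the product is a quotient of $F_k$, and so
has rank $k$. Its robust tuples project to robust tuples in $G_k$. Thus
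\eqref{eq:main} and \eqref{eq:sandwich} hold for this family too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:failure}]
(1) As $\delta\to0$, we have $H_5(\delta)/H_2(\delta/2)\to2/\log_25<1$. Hence the
first bound in \eqref{eq:main} is less than $1-H_5(\delta)$ for small $\delta$.
Moreover, $H_q(\delta)\leq H_5(\delta)$ for $q\geq5$ and $\delta\leq4/5$, by
\cite[Lemma~2.2]{BL}.

(2) Strict concavity gives $H_2(\delta/2)>\delta$ for $0<\delta<1$. So the first
bound in \eqref{eq:main} is less than $1-\delta$.

(3) The range $\delta\leq\delta_*$ is covered by (1). On $[\delta_*,9/10]$, the gap
in (2) is bounded away from zero, while $H_q(\delta)\leq\delta+1/\log_2q$. It
remains to treat $\beta:=1-\delta\in[2/q,1/10]$. We use $a\ln(a/b)\geq a-b$, and
$\ln x-1+1/x\geq\frac14\ln x$ for $x\geq2$. They give
\[
(1-H_q(\delta))\ln q
=\beta\ln(\beta q)+(1-\beta)\ln\frac{1-\beta}{1-1/q}
\geq\beta\ln(\beta q)-\beta+\frac1q
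\geq\frac\beta4\ln(\beta q).
\]
The function $\ln(\beta q)/\ln q-8\beta$ is concave in $\beta$, and for large $q$
it is positive at both ends of the interval. Hence
$1-H_q(\delta)>2\beta^2\geq(1-\delta)^2/\delta$ throughout the interval.
\end{proof}

\section{Codes of Low Rate}
\label{sec:low}

For a tuple $A$ and a subset $E$ of a group, let $A(E)$ be the proportion of
entries of $A$ that lie in $E$. Let $AB$ be the tuple of all $|A||B|$ products of
an entry of $A$ with an entry of $B$.

The first lemma thins out a product to linear size. It is a version of the
derandomized products of \cite{INW,RV}, which were applied to permutation actions
on sets of unbounded size in \cite{HPV}. Call a list of pairs in $I\times J$
\emph{$\eta$-faithful} if the following holds for all tuples $A=(a_i)_{i\in I}$ and
$B=(b_j)_{j\in J}$ in any group, and all cosets $Hg$. The proportion of pairs
$(i,j)$ in the list with $a_ib_j\in Hg$ is at most $(AB)(Hg)+\eta$.

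\begin{lemma}
\label{lem:product}
For every $\eta>0$ there is an integer $D$ with the following property. Let $I,J$
be nonempty finite sets. Consider a list of at least $D(|I|+|J|)$ independent
random pairs, whose distributions average to the uniform distribution on
$I\times J$. This list is $\eta$-faithful with probability greater than $1/2$.
\end{lemma}

\begin{proof}
Put $\tau=\eta/3$ and $c=\lfloor1/\tau\rfloor+1$, and let $n$ be the length of the
list. Fix a colouring of $I\sqcup J$ with $c$ colours. By Hoeffding's inequality,
the proportion of monochromatic pairs in the list exceeds that in $I\times J$ by
more than $\tau$ with probability at most $e^{-2\tau^2n}$. If $D$ is large, then
with probability greater than $1/2$ this happens for none of the $c^{|I|+|J|}$
colourings.

Given $A$, $B$ and $Hg$, colour $i$ by $Ha_i$ and $j$ by $Hgb_j^{-1}$. Then
$a_ib_j\in Hg$ exactly when $(i,j)$ is monochromatic. Keep the colours that cover
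at least $\tau|I|$ points of $I$. Merge the others greedily into classes that each
cover fewer than $2\tau|I|$ points of $I$, all but one of them covering at least
$\tau|I|$. At most $c$ colours remain. Monochromatic pairs stay monochromatic, and
their proportion in $I\times J$ grows by at most $2\tau$. The lemma follows.
\end{proof}

Tointon \cite{Toi} showed that random walks measure the index of all subgroups
uniformly. We need a form of this whose support has size linear in the rank.

\begin{lemma}
\label{lem:equi}
For every integer $s\geq1$ and every $\eta>0$ there is $C$ such that each $F_k$ has
a tuple $V_0$, of size at most $Ck$, satisfying
\[
V_0(Hg)\leq\frac1{\min\{s,[F_k:H]\}}+\eta
\qquad\text{for all }H\leq F_k,\ g\in F_k .
\]
\end{lemma}

\begin{proof}
Let $W$ be the tuple of Theorem~\ref{thm:CDL}. Let $B$ consist of the entries of
$W$, their inverses, and $2|W|$ copies of the identity. Averaging over $B$ defines a
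self-adjoint operator $\mathcal A$ on $\ell^2(H\backslash F_k)$ with spectrum in
$[0,1]$. The function $f(Hg):=B^j(Hg)$ is the image under $\mathcal A^j$ of the unit
vector at $H$. Hence
\[
\frac1{|W|}\sum_{w\in W}\|f(\,\cdot\,w)-f\|_2^2
=4\langle(1-\mathcal A)f,f\rangle
\leq4\max_{0\leq u\leq1}(1-u)u^{2j}\leq\frac2j .
\]
Put $s'=\min\{s,[F_k:H]\}$, and order the cosets so that the values
$f_1\geq f_2\geq\cdots$ of $f$ decrease. For $i<s'$, the set of the first $i$ cosets
has a proper setwise stabilizer. So a proportion at least $\gamma_0$ of the entries
of $W$ move some coset out of this set. This gives
$\gamma_0(f_i-f_{i+1})^2\leq2/j$. Since $f_{s'}\leq1/s'$, we obtain
$f_1\leq1/s'+\eta/2$ for some $j$ that depends only on $s$ and $\eta$.

Now build $B^j$ one factor at a time, and thin out each product by
Lemma~\ref{lem:product} with error $\eta/(2j)$. The errors add, and each step
multiplies the size by a constant.
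\end{proof}

\begin{lemma}
\label{lem:simple}
A transitive subgroup $T\leq\Sym(q)$, $q\geq2$, with no proper subgroup of index
less than $q$ is simple.
\end{lemma}

\begin{proof}
A point stabilizer is maximal, so every nontrivial normal subgroup is transitive.
If $T$ is not simple, a point stabilizer therefore maps onto a simple quotient
$\bar T$ of $T$. Stabilize further points one at a time. Each step has index less
than $q$, so the first proper image in $\bar T$ has index less than $q$. Its
preimage in $T$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put $k=\rk(G)$, $F=F_k$ and $n=\lceil(k+2)/(1-H_q(\delta))\rceil$. By
Lemma~\ref{lem:simple}, the preimage $H\leq F$ of a proper subgroup of $G$ is of one
of three types:
\begin{enumerate}
\item[(a)] $[F:H]>q$;
\item[(b)] $[F:H]=q$, and $F$ acts on the cosets through a nonabelian simple group;
\item[(c)] $q$ is prime, and $H$ is the kernel of an epimorphism $F\to\bbF_q$.
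\end{enumerate}
It suffices to find an $n$-tuple $A$ in $F$ with $A(H)\leq1-\delta$ for all such
$H$.

\medskip
\noindent\emph{The construction.}
Let $K$ be the intersection of the finitely many normal subgroups of $F$ whose
quotient is a nonabelian simple group that embeds in $\Sym(q)$. Then $F/K$ is the
direct product of these quotients. So there is a tuple $U$ of size $(q!)!$ whose
image in each such quotient $T$ is uniformly distributed on $T\setminus\{1\}$. For
$H$ of type (b),
\[
U(H)=\frac{|T|/q-1}{|T|-1}\leq\frac1q-\frac1{2\,q!}.
\]
Put $\gamma=1/(4q^2)$ and $\eta=\gamma/(8\,q!)$. Take $V_0$ from
Lemma~\ref{lem:equi} with $s=q+1$. Form a tuple $V$ of size $O_q(k)$ from copies of
$V_0$ and $U$, with the copies of $U$ making up a proportion $\gamma$. Then
\begin{equation}
\label{eq:V}
V(Hg)\leq\frac1{q+1}+\eta+\gamma\leq\frac1q-2\eta\quad\text{in case (a)},
\qquad
V(H)\leq\frac1q-3\eta\quad\text{in case (b)}.
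\end{equation}

Let $D$ be given by Lemma~\ref{lem:product}, and put
$m=\lfloor n/(D(2D+1))\rfloor$. If $\delta_q$ is close enough to $1-1/q$, then
$m\geq|V|$ for every $k$. By Lemma~\ref{lem:product}, we can assign $2D$ entries
$v_{i,1},\ldots,v_{i,2D}$ of $V$ to each $i\in[m]$ so that the resulting list of
pairs is $\eta$-faithful. Fix this assignment.

Since $F/K$ is perfect, $K$ maps onto $F/[F,F]F^q$. Choose independent random
elements $y_1,\ldots,y_m$ and $z_1,\ldots,z_m$ of $K$ whose images in this quotient
are uniform. Let $A$ consist of $n$ words
\[
y_i\,v_{i,d}\,z_j,
\]
where the $n$ triples $(i,d,j)\in[m]\times[2D]\times[m]$ are chosen uniformly and
independently.

\medskip
\noindent\emph{Types (a) and (b).}
Since $n\geq D(2Dm+m)$, the list of pairs $((i,d),j)$ is $\eta$-faithful with
probability greater than $1/2$. On this event, the faithfulness of the two lists
gives
\[
A(H)\leq\frac1{m^2}\sum_{i,j}V(y_i^{-1}Hz_j^{-1})+2\eta
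\qquad\text{for all }H\leq F .
\]
In case (a), the set $y_i^{-1}Hz_j^{-1}$ is a coset of a conjugate of $H$. In case
(b) it equals $H$, because $K\leq H$. In both cases \eqref{eq:V} gives
$A(H)\leq1/q<1-\delta$.

\medskip
\noindent\emph{Type (c).}
Let $H=\ker\varphi$. For $c\in\bbF_q$, let $\alpha(c)$ be the proportion of pairs
$(i,d)$ with $\varphi(y_iv_{i,d})=c$, and put $a=\max_c|\alpha(c)-1/q|$. Each
$\alpha(c)$ is an average of $m$ independent variables in $[0,1]$ with mean $1/q$.
Hence $\bbP[ma^2>u]\leq2qe^{-2u}$. Given the $y_i$ and $z_j$, the number $nA(H)$ has
distribution $\operatorname{Bin}(n,1/q+\xi)$, where
\[
\xi=\frac1m\sum_{j=1}^m\left(\alpha(-\varphi(z_j))-\frac1q\right).
\]
Put
\[
\lambda=\frac{(1-\delta)(q-1)}{\delta}>1,\qquad
M=1+\frac{\lambda-1}q,\qquad
\theta=\frac{n(\lambda-1)}M,\qquad
\kappa=\frac{\theta^2}{2m^2}.
\]
The ratio $n/m$ is bounded in terms of $q$, and $\lambda\to1$ as $\delta\to1-1/q$.
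We may therefore choose $\delta_q$ so that $\kappa\leq1/(2q)$.

Given the $y_i$, the terms defining $\xi$ are independent, have mean zero, and are
bounded in absolute value by $a$. Hoeffding's lemma gives
\[
\bbE\,e^{\theta\xi}\leq\bbE\,e^{\kappa ma^2}
\leq1+\int_0^\infty\kappa e^{\kappa u}\,2qe^{-2u}\,du\leq2 .
\]
Thus $\bbE\,\lambda^{nA(H)}=\bbE\,(M+(\lambda-1)\xi)^n\leq2M^n$. By Markov's
inequality,
\[
\bbP[A(H)>1-\delta]\leq2\bigl(M\lambda^{-(1-\delta)}\bigr)^n
=2q^{-n(1-H_q(\delta))}\leq2q^{-k-2}.
\]
There are fewer than $q^k$ subgroups of type (c), so they contribute a failure
probability of at most $1/2$. With positive probability, $A$ works for all three
types.
\end{proof}

\section{Examples}

The lifting theorem already has content in rank two.

\begin{example}
In $\bbF_p^2$ there are $p+1$ vectors, any two of which form a basis. So the longest
code of dimension $2$ that meets the Singleton bound grows with the alphabet. Now
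apply Theorem~\ref{thm:lifting}(2) with $k=2$, $n=4$ and any $Q$. The resulting
group $G$ has rank $2$ and $q(G)>Q$, but it does not contain four elements any two
of which generate it. Indeed, by \eqref{eq:schreier}, any two of their lifts would
generate $F_2$. This would give four distinct nonzero vectors in $\bbF_2^2$.
\end{example}

The GV bound can fail even when the abelianization is the classical ambient group.

\begin{example}
Let $p\geq5$ be prime. Choose $G_k$ as in the case $q=\infty$ of
Theorem~\ref{thm:main}, and put $G_k'=G_k\times\bbF_p^k$ for $k\geq p$. The two
factors have no common nontrivial quotient. So $G'_k$ has rank $k$, satisfies
$q(G'_k)=p$, and has mod-$p$ abelianization $\bbF_p^k$. The bounds \eqref{eq:main}
hold for this family, since it maps onto $(G_k)$. Hence, for $\delta\leq\delta_*$ and
large $k$, no $p$-ary linear code of dimension $k$, normalized distance at least
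$\delta$ and rate sufficiently close to $1-H_p(\delta)$ lifts to a $\delta$-robust
tuple in $G'_k$.
\end{example}

\end{document}
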